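\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\bf Least favourable mixing for prediction in mean mixtures of normal distributions}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\sc Abstract}\end{center}
{\small
We ask whether mixing on the mean makes a normal model harder or easier to predict under Kullback--Leibler loss, when the observed and future vectors have the same mixing distribution. We find the exact supremum and infimum of the minimax risk over log-concave mixing distributions, for arbitrary covariance matrices and any number of mixing directions. With spherical normal components, such mixing can increase the minimax risk if and only if $\sigma_X^2<3\sigma_Y^2$. Otherwise, every non-degenerate log-concave mixing strictly decreases it. The main ingredient is a new inequality: for independent copies $V,V'$ of a log-concave vector, $(V-V')/2$ transmits no more information than $V$ through any Gaussian channel. Its noiseless limit is the recently established entropic Rogers--Shephard inequality. We also treat several future observations, and find the growth of the worst-case risk without log-concavity.
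}

\section{Introduction}

A mean mixture of normal distributions (MMN) is the law of $\theta+Va+\sigma Z$, where $Z$ is standard normal in $\R^d$, $a$ is a known vector, and $V$ is an independent mixing variable (e.g., \cite{abdi}). Half-normal $V$ gives the skew-normal family \cite{adv}. The other usual choices are exponential, Gamma and $\sqrt{\chi^2_k}$ mixing. All of these are log-concave when the shape parameter, or $k$, is at least one.

Bhagwat and Marchand \cite{bm} studied the estimation of the density of an MMN vector $Y$ from an MMN observation $X$ with the same location. Building on the normal theory of \cite{komaki,glx}, they improved on the minimum risk equivariant (MRE) density for $d\geq4$, by amounts that do not involve the mixing distributions. The minimax risk itself does involve them. It is the normal risk $\frac d2\log(1+\sigma_X^2/\sigma_Y^2)$ plus a difference $\delta$ of two entropies, which was small and positive in their skew-normal computations.

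Our objective is to determine the possible signs and sizes of $\delta$ when $X$ and $Y$ share their mixing distribution. Two effects compete: mixing makes $X$ less informative, but it also flattens the density of $Y$, so that errors in location cost less. With $\kappa=\sigma_X^2/\sigma_Y^2$, we show that over log-concave mixing distributions
\begin{equation}\label{intro}
\inf\delta=\frac12\log\min\Big\{1,\frac{2}{1+\kappa}\Big\},\qquad
\sup\delta=\frac12\log\max\Big\{1,\frac{4}{1+\kappa}\Big\}.
\end{equation}
Thus the least favourable model changes abruptly at $\kappa=3$. Below this value it is approached by exponential mixing with a large scale. From this value on it is the normal model itself.

The infimum in (\ref{intro}) follows readily from the entropy power inequality. The supremum calls for a reverse inequality. Write $h$ for differential entropy, and let $V,V'$ be independent copies of a log-concave vector in $\R^r$. Madiman and Kontoyiannis \cite{mk} conjectured the entropic Rogers--Shephard inequality
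\begin{equation}\label{RS}
h(V-V')\leq h(V)+r\log2 .
\end{equation}
The bound with $r$ in place of $r\log 2$ is in \cite{bobmad}, and sharp bounds for R\'enyi orders at least two are in \cite{mt}. Inequality (\ref{RS}), along with weighted and higher-order forms, was recently proved in \cite{gers} by approximation with uniform distributions in increasing dimensions. See also \cite{renyi} for weighted differences, and \cite{line} for the real line and stability.

Applied to the MMN errors, (\ref{RS}) gives the supremum in (\ref{intro}) for $\kappa\leq1$. For $\kappa>1$ it gives only $\delta\leq\frac12\log2$, which leaves the sign undecided. We prove the stronger statement that, for every independent normal vector $N$ and $0<\lambda<1$,
\begin{equation}\label{newRS}
h\big(\lambda V-(1-\lambda)V'+N\big)\leq h(V+N).
\end{equation}
Letting $N\to0$ with $\lambda=1/2$ recovers (\ref{RS}), which our proof does not use. With a plus sign on the left, or for symmetric $V$, (\ref{newRS}) follows from the convexity argument of Cover and Zhang \cite{cz}. Its content therefore lies in the asymmetric case, which is the case of interest for MMN models. For $r=1$, it has the form of an inequality conjectured in \cite{bnt} for symmetric log-concave pairs, here for the asymmetric pair $(\lambda(V+N),(1-\lambda)(N-V'))$. To our knowledge, (\ref{newRS}), the refinement of (\ref{RS}) in Theorem \ref{thmfisher}, and the threshold $\kappa=3$ are new.

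Section 2 sets up the model, with several mixing directions allowed, and expresses $\delta$ through mutual informations. Section 3 contains the two entropy inequalities. Section 4.1 gives the main risk results, Theorem \ref{thmmain} and Corollary \ref{cormain}. Sections 4.2 and 4.3 deal with several future observations and with unrestricted mixing. Section 5 gives illustrations.

\section{Preliminary results and definitions}

Throughout, $Z,Z_1,Z_2$ are standard normal vectors of the appropriate dimension, independent of each other and of the mixing variables. All mixing distributions have finite second moments. We write $P\preceq Q$ if $Q-P$ is positive semidefinite.

\subsection{The model}

\begin{definition}
Let $A$ be a $d\times r$ matrix of rank $r$, let $\Sigma$ be positive definite, and let $\cL$ be a distribution on $\R^r$. We denote by $MMN_d(\theta,A,\Sigma,\cL)$ the distribution of $\theta+AV+\Sigma^{1/2}Z$, where $V\sim\cL$.
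\end{definition}

For $r=1$ we write $A=a$. We call $\cL$ \emph{log-concave} if it has a log-concave density on some affine subspace. Point masses are included, and are the only laws we call \emph{degenerate}. The class is closed under affine maps and convolution, and a log-concave density is bounded by $Ce^{-\varepsilon\|x\|}$ for some $C,\varepsilon>0$ (see \cite{prekopa,borell}).

\subsection{The prediction problem}

For unknown $\theta\in\R^d$ and known $c>0$, consider independent vectors
\begin{equation}\label{model}
X\sim MMN_d(\theta,cA,\Sigma_X,\cL),\qquad Y\sim MMN_d(\theta,A,\Sigma_Y,\cL).
\end{equation}
The case $r=c=1$ is the model of \cite{bm} with a common mixing distribution. An estimator $\hat q(\cdot;X)$ of the density $q_\theta$ of $Y$ has Kullback--Leibler risk $\E_\theta\log\{q_\theta(Y)/\hat q(Y;X)\}$. The MRE density $\hat q_U(y;x)$ is the density of $Y-X$ evaluated at $y-x$, and it is minimax \cite{lb}. Hence the minimax risk is
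\[
R(\cL)=h(Y-X)-h(Y).
\]
Put $\Sigma_+=\Sigma_X+\Sigma_Y$. For degenerate $\cL$ the model is normal, with minimax risk $R_0=\frac12\log(|\Sigma_+|/|\Sigma_Y|)$. We study the \emph{excess risk}
\[
\delta(\cL)=R(\cL)-R_0 .
\]

\subsection{Excess risk and mutual information}

For a random vector $V\in\R^r$ and a positive definite matrix $P$, let
\[
\I_V(P)=h(P^{1/2}V+Z)-h(Z)=h(V+P^{-1/2}Z)-h(P^{-1/2}Z).
\]
This is the mutual information between $V$ and $V+P^{-1/2}Z$. Part (a) below restates the risk formula of \cite[Section 2.3]{bm} for general $r$ and $c$.

\begin{lemma}\label{leminfo}
\begin{enumerate}
\item[{\bf (a)}] Let $V,V'$ be independent with law $\cL$, and put $P_+=A^\top\Sigma_+^{-1}A$ and $P_Y=A^\top\Sigma_Y^{-1}A$. Then
$\delta(\cL)=\I_{V-cV'}(P_+)-\I_V(P_Y)$.
\item[{\bf (b)}] If $P,Q$ are positive definite and $P^{-1}Q$ has eigenvalues $\nu_1,\dots,\nu_r$, then
\[
\frac12\sum_{i=1}^r\log\min\{1,\nu_i\}\leq\I_V(Q)-\I_V(P)\leq\frac12\sum_{i=1}^r\log\max\{1,\nu_i\}.
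\]
\item[{\bf (c)}] If $W$ has finite entropy and second moments, and $N$ is normal and independent of $W$, then $h(W+\varepsilon N)\to h(W)$ as $\varepsilon\to0$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof.} (a) A matrix $B$ with $r$ independent columns equals $O(B^\top B)^{1/2}$, where $O$ has orthonormal columns. Completing $O$ to an orthogonal matrix and rotating, we get
\begin{equation}\label{canon}
h(BV+Z)-h(Z)=\I_V(B^\top B).
\end{equation}
Apply this to $\Sigma_+^{-1/2}(Y-X)$ and to $\Sigma_Y^{-1/2}(Y-\theta)$.

(b) By (\ref{canon}), $\I_{BV}(P)=\I_V(B^\top PB)$ for invertible $B$. We may thus assume that $P=I_r$ and $Q=\diag(\nu_i)$. Let $M=\diag(\max\{1,\nu_i\})$. Data processing gives $\I_V(Q)\leq\I_V(M)$. Adding independent noise increases entropy, so $h(V+M^{-1/2}Z)\leq h(V+Z)$, that is, $\I_V(M)\leq\I_V(I_r)+\frac12\log|M|$. This proves the upper bound. Exchanging $P$ and $Q$ proves the lower bound.

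(c) We have $h(W+\varepsilon N)\geq h(W)$. The reverse inequality in the limit follows from the convergence of second moments and the weak lower semicontinuity of the Kullback--Leibler divergence from the standard normal law. \qed

\subsection{Normal smoothing of log-concave distributions}

Let $V\in\R^r$ be log-concave and $t>0$. The vector $S=V+\sqrt t\,Z$ has a smooth positive density $e^{-\varphi}$. Define
\[
\rho=\nabla\varphi,\qquad K=t\nabla^2\varphi,\qquad h_V(t)=h(S),\qquad j_V(t)=t\,\E\|\rho(S)\|^2,
\]
where $\nabla^2$ denotes the Hessian. Thus $j_V(t)/t$ is the Fisher information of $S$. We collect some standard facts.

\begin{lemma}\label{lemsmooth}
\begin{enumerate}
\item[{\bf (a)}] $K(s)=I_r-t^{-1}\Cov(V|S=s)$, and $0\preceq K\preceq I_r$. Moreover, $\E\rho(S)=0$, $\E\,S^\top\rho(S)=r$ and $\E\tr K(S)=j_V(t)$.
\item[{\bf (b)}] For all $x,y\in\R^r$,
\[
\varphi(y)\geq\varphi(x)+\rho(x)^\top(y-x)+\tfrac t2\|\rho(y)-\rho(x)\|^2 .
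\]
\item[{\bf (c)}] $h_V'(t)=j_V(t)/(2t)$, and $j_V$ is nondecreasing.
\item[{\bf (d)}] $h_V(t)=h(\sqrt t\,Z)+\tr\Cov(V)/(2t)+o(1/t)$ as $t\to\infty$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof.} (a) Differentiating the convolution twice gives the formula for $K$, and hence $K\preceq I_r$. Log-concavity of $S$ gives $K\succeq0$. In particular, $\rho$ grows at most linearly and $\varphi$ at most quadratically, while $e^{-\varphi}$ decays exponentially. The three identities follow by integration by parts.

(b) This is the co-coercivity inequality for smooth convex functions (e.g., \cite{nesterov}). By (a), for every $z$,
\[
\varphi(x)+\rho(x)^\top(z-x)\leq\varphi(z)\leq\varphi(y)+\rho(y)^\top(z-y)+\|z-y\|^2/(2t).
\]
Take $z=y-t\{\rho(y)-\rho(x)\}$.

(c) The first claim is de Bruijn's identity \cite{dct}. The derivative in $t$ of the Fisher information $j_V(t)/t$ is $-\E\tr\{(\nabla^2\varphi(S))^2\}$ (see \cite{villani}). Therefore $t\,j_V'(t)=\E\tr\{K(S)-K(S)^2\}$, which is nonnegative by (a).

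(d) This is the expansion $\I_V(\gamma I_r)=\frac\gamma2\tr\Cov(V)+o(\gamma)$ as $\gamma\downarrow0$, valid whenever $V$ has finite second moments \cite{gsv}. \qed

\section{Entropy inequalities}

We obtain (\ref{newRS}) in two steps. First, we improve (\ref{RS}) by a Fisher information term when the vectors have a normal component. Second, we show that this term has exactly the size needed to close a differential inequality in the noise variance.

\subsection{A Rogers--Shephard inequality with a Fisher information term}

\begin{theorem}\label{thmfisher}
Let $V\in\R^r$ be log-concave, and let $S_1,\dots,S_k$, $k\geq2$, be independent copies of $S=V+\sqrt t\,Z$. Let $w=(w_1,\dots,w_k)$ have positive entries with sum one. Put $\xi=\sum_iS_i$, $D_i=S_i-w_i\xi$ and $D=(D_1,\dots,D_{k-1})$. Then
\begin{equation}\label{fibre}
h(\xi|D)\geq h(S)+j_V(t)\log\frac1{\|w\|}.
\end{equation}
In particular, for $0<\lambda<1$ and $\beta=\lambda^2+(1-\lambda)^2$,
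\begin{equation}\label{two}
h\big(\lambda S_1-(1-\lambda)S_2\big)\leq h(S)-\frac{j_V(t)}2\log\frac1\beta .
\end{equation}
\end{theorem}
\noindent{\bf Proof.} Write $j=j_V(t)$ and $b=1/\|w\|>1$. We compare the conditional law of $\xi$ with the law of $G(S)$, where
\[
G(y)=y+(b-1)\,t\rho(y)=\{y-t\rho(y)\}+b\,t\rho(y).
\]
The map $G$ is the gradient of a function with Hessian $I_r+(b-1)K$, which lies between $I_r$ and $bI_r$. It is therefore a bi-Lipschitz diffeomorphism of $\R^r$. By concavity, $\log\{1+(b-1)x\}\geq x\log b$ for $0\leq x\leq1$. Applying this to the eigenvalues of $K$ gives
\begin{equation}\label{step1}
h(G(S))=h(S)+\E\log|I_r+(b-1)K(S)|\geq h(S)+j\log b .
\end{equation}

The linear map $(S_1,\dots,S_k)\mapsto(D,\xi)$ has unit Jacobian, and $D_k=-\sum_{i<k}D_i$. Given $D$, the vector $\xi$ has density
\[
g_D(x)\propto\exp\Big\{-\sum_{i=1}^k\varphi(D_i+w_ix)\Big\},
\qquad\text{so that}\qquad
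-\nabla\log g_D(\xi)=\sum_{i=1}^kw_i\rho(S_i)=:\bar\rho .
\]
The density $g_D$ is positive, smooth and log-concave, and $\nabla\log g_D$ is Lipschitz. The density of $G(S)$ is positive and continuous. It is bounded by $e^{-\varphi\circ G^{-1}}$, so it decays exponentially. Hence Lemma \ref{lemknothe} in the Appendix applies to these two densities. Let $\Psi_D$ be the resulting map, which is jointly measurable by its explicit construction, and put $T=G^{-1}(\Psi_D(\xi))$. Then $T$ has the same law as $S$. Averaging the inequality of Lemma \ref{lemknothe} over $D$, we obtain
\begin{equation}\label{step2}
h(G(S))-h(\xi|D)\leq\E\{G(T)^\top\bar\rho\}-r .
\end{equation}

It remains to show that the right side is at most zero. Take $x=S_i$ and $y=T$ in Lemma \ref{lemsmooth}(b), and take expectations. Since $T$ and $S_i$ have the same law, the terms in $\varphi$ cancel, leaving
\[
0\geq\E\{T^\top\rho(S_i)\}-r+j-t\,\E\{\rho(T)^\top\rho(S_i)\}.
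\]
Multiplying by $w_i$ and summing yields
\begin{equation}\label{step3}
\E\big[\{T-t\rho(T)\}^\top\bar\rho\,\big]\leq r-j .
\end{equation}
The vectors $\rho(S_i)$ are independent and centred, so $\E\|\bar\rho\|^2=\|w\|^2j/t$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{step4}
b\,t\,\E\{\rho(T)^\top\bar\rho\}\leq b\,\|w\|\,j=j .
\end{equation}
Adding (\ref{step3}) and (\ref{step4}) gives $\E\{G(T)^\top\bar\rho\}\leq r$. With (\ref{step1}) and (\ref{step2}), this proves (\ref{fibre}).

For (\ref{two}), take $k=2$ and $w=(1-\lambda,\lambda)$. Then $D=\lambda S_1-(1-\lambda)S_2$ and $h(D)=2h(S)-h(\xi|D)$. \qed

\begin{remark}
For degenerate $V$ we have $j_V=r$, and (\ref{fibre}) and (\ref{two}) are equalities. The coefficient of $j_V$ is therefore the best possible. The inequalities without this term are the weighted and higher-order forms of (\ref{RS}), for which see \cite{gers,renyi}.
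\end{remark}

\subsection{Comparison at every noise level}

\begin{theorem}\label{thmchannel}
Let $V,V'$ be independent copies of a log-concave vector in $\R^r$, and let $U=\lambda V-(1-\lambda)V'$ with $0<\lambda<1$. For every positive definite $P$,
\[
\I_U(P)\leq\I_V(P),
\]
and the inequality is strict unless $V$ is degenerate.
\end{theorem}
\noindent{\bf Proof.} Both sides vanish for degenerate $V$, so assume that $V$ is not degenerate. On replacing $V$ by $P^{1/2}V$, it suffices to show that
\[
\Delta(t)=h_U(t)-h_V(t)
\]
is negative for all $t>0$. Put $\beta=\lambda^2+(1-\lambda)^2<1$ and $\ell=\log(1/\beta)$.

The vector $\lambda S_1-(1-\lambda)S_2$ in (\ref{two}) has the law of $U+\sqrt{\beta t}\,Z$. Thus
\[
h_U(\beta t)\leq h_V(t)-\frac\ell2\,j_V(t).
\]
Since $U$ is log-concave, Lemma \ref{lemsmooth}(c) gives
\[
h_U(t)-h_U(\beta t)=\int_{\beta t}^t\frac{j_U(s)}{2s}\,ds\leq\frac\ell2\,j_U(t).
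\]
Adding the two inequalities and using de Bruijn's identity again, we find
\[
\Delta(t)\leq\frac\ell2\{j_U(t)-j_V(t)\}=\ell\,t\,\Delta'(t).
\]
This says that $t^{-1/\ell}\Delta(t)$ is nondecreasing on $(0,\infty)$.

Finally, $\Cov(U)=\beta\Cov(V)$. By Lemma \ref{lemsmooth}(d), $2t\Delta(t)\to(\beta-1)\tr\Cov(V)<0$ as $t\to\infty$. So the nondecreasing function $t^{-1/\ell}\Delta(t)$ is negative for all large $t$, and hence for all $t>0$. \qed

\begin{corollary}\label{corsandwich}
For $V,V'$ as in Theorem \ref{thmchannel}, $c>0$ and positive definite $P$,
\[
\I_V\big((1+c^2)P\big)\leq\I_{V-cV'}(P)\leq\I_V\big((1+c)^2P\big).
\]
The left inequality does not require log-concavity. The right one is strict unless $V$ is degenerate.
\end{corollary}
\noindent{\bf Proof.} With $\lambda=1/(1+c)$ we have $V-cV'=(1+c)U$, so the right inequality is Theorem \ref{thmchannel}. For the left one, put $Q=(1+c^2)P$, and let $S,S'$ be independent copies of $V+Q^{-1/2}Z$. Then $S-cS'$ has the law of $V-cV'+P^{-1/2}Z$. The entropy power inequality \cite{dct} gives
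$h(S-cS')\geq h(S)+\frac r2\log(1+c^2)$.
Now subtract $h(P^{-1/2}Z)=h(Q^{-1/2}Z)+\frac r2\log(1+c^2)$. \qed

\section{Bounds on the minimax risk}

\subsection{Least and most favourable mixing}

\begin{theorem}\label{thmmain}
In model (\ref{model}), let $\omega_1,\dots,\omega_r$ be the eigenvalues of
$(A^\top\Sigma_Y^{-1}A)^{-1}A^\top\Sigma_+^{-1}A$.
As $\cL$ ranges over the log-concave distributions on $\R^r$,
\begin{align}
\sup_{\cL}\delta(\cL)&=\frac12\sum_{i=1}^r\log\max\{1,(1+c)^2\omega_i\},\label{sup}\\
\inf_{\cL}\delta(\cL)&=\frac12\sum_{i=1}^r\log\min\{1,(1+c^2)\,\omega_i\}.\label{inf}
\end{align}
No non-degenerate $\cL$ attains the supremum. The infimum is unchanged if log-concavity is dropped.
\end{theorem}
\noindent{\bf Proof.} By Lemma \ref{leminfo}(a) and Corollary \ref{corsandwich},
\[
\I_V\big((1+c^2)P_+\big)-\I_V(P_Y)\leq\delta(\cL)\leq\I_V\big((1+c)^2P_+\big)-\I_V(P_Y).
\]
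The left inequality holds for every $\cL$, and the right one is strict for non-degenerate log-concave $\cL$. Lemma \ref{leminfo}(b) then bounds $\delta(\cL)$ by the right sides of (\ref{sup}) and (\ref{inf}).

To prove sharpness, make a linear change of the mixing variable so that $P_Y=I_r$ and $P_+=\diag(\omega_i)$. If $V$ has independent coordinates, then $\delta(\cL)$ is a sum of $r$ one-dimensional terms. A constant coordinate contributes zero. Suppose that the $i$th coordinate is $\tau W$, where $W$ has finite entropy, and let $W'$ be an independent copy of $W$. Its contribution is
\[
\frac12\log\omega_i+h\Big(W-cW'+\frac{Z}{\tau\sqrt{\omega_i}}\Big)-h\Big(W+\frac Z\tau\Big).
\]
By Lemma \ref{leminfo}(c), as $\tau\to\infty$ this converges to
\begin{equation}\label{limit}
\frac12\log\omega_i+h(W-cW')-h(W).
\end{equation}

For standard exponential $W$, the density of $W-cW'$ is $e^{-x}/(1+c)$ for $x>0$ and $e^{x/c}/(1+c)$ for $x<0$. Its entropy is $1+\log(1+c)$, while $h(W)=1$. Hence (\ref{limit}) equals $\frac12\log\{(1+c)^2\omega_i\}$. Choosing exponential coordinates where this is positive, and constant coordinates elsewhere, proves (\ref{sup}).

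For normal $W$, (\ref{limit}) equals $\frac12\log\{(1+c^2)\omega_i\}$. Choosing normal coordinates where this is negative, and constant coordinates elsewhere, proves (\ref{inf}). \qed

\medskip
For $r=c=1$, it follows that some log-concave mixing increases the minimax risk if and only if
\[
a^\top\Sigma_Y^{-1}a<4\,a^\top(\Sigma_X+\Sigma_Y)^{-1}a .
\]
For proportional covariance matrices, the directions of mixing play no role.

\begin{corollary}\label{cormain}
Let $c=1$ and $\Sigma_X=\kappa\Sigma_Y$ in model (\ref{model}). Over log-concave $\cL$,
\[
\sup_\cL R(\cL)=\frac{d-r}2\log(1+\kappa)+\frac r2\log\max\{4,1+\kappa\}.
\]
Furthermore:
\begin{enumerate}
\item[{\bf (a)}] if $\kappa\leq1$, then $R(\cL)\geq R_0$ for every $\cL$;
\item[{\bf (b)}] if $1<\kappa<3$, then $R(\cL)-R_0$ takes both signs among log-concave $\cL$;
\item[{\bf (c)}] if $\kappa\geq3$, then $R(\cL)<R_0$ for every non-degenerate log-concave $\cL$.
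\end{enumerate}
\end{corollary}
\noindent{\bf Proof.} Apply Theorem \ref{thmmain} with $\omega_i=1/(1+\kappa)$ and $R_0=\frac d2\log(1+\kappa)$. \qed

\begin{remark}
The upper bound (\ref{sup}) extends to some pairs of unequal mixing distributions. Let $Y$ have a log-concave mixing variable $V$. Replace $X$ by $X^*$, whose mixing variable $V^*$ satisfies $\E f(V^*)\leq\E f(V)$ for all convex $f$. If $e^{-\psi}$ is the density of $Y-X$, then $\psi$ is convex, and as in \cite{cz},
\[
h(Y-X^*)\leq\E\psi(Y-X^*)\leq\E\psi(Y-X)=h(Y-X).
\]
This covers prediction from a sample mean, as considered in \cite{bm}. There $V^*$ is an average of copies of $V$, and $\Sigma_X$ is the covariance matrix of the normal part of the mean.
\end{remark}

\subsection{Several future observations}

Let $X,Y_1,\dots,Y_m$ be independent $MMN_d(\theta,A,\Sigma,\cL)$ vectors. By \cite{lb}, the minimax risk for estimating the joint density of $Y_1,\dots,Y_m$ from $X$ is
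\[
R^{(m)}(\cL)=h(Y_1-X,\dots,Y_m-X)-m\,h(X).
\]
By the chain rule, this is also the sum of the one-step minimax risks for sample sizes $1,\dots,m$. In the normal case it equals $\frac d2\log(m+1)$. The next result bounds the effect of mixing by an increase in dimension that does not depend on $m$.

\begin{theorem}
Let $\cL$ be log-concave, and let $V$ be the mixing variable of $X$. With $\theta$ fixed, put
$\eta=\E\|\Sigma^{-1/2}A\{V-\E(V|X)\}\|^2$. Then $\eta\leq r$ and, for all $m\geq1$,
\[
R^{(m)}(\cL)\leq\frac{d+\eta}2\log(m+1).
\]
The supremum of $R^{(m)}(\cL)$ over log-concave $\cL$ is $\frac{d+r}2\log(m+1)$.
\end{theorem}
\noindent{\bf Proof.} Apply Theorem \ref{thmfisher} in $\R^d$ to $\tilde V=\Sigma^{-1/2}AV$, with $t=1$, $k=m+1$ and $w_i=1/k$. Lemma \ref{lemsmooth}(a) gives $j_{\tilde V}(1)=d-\eta$. It also shows that $\Cov(\tilde V|S)\preceq I_d$, and this matrix has rank at most $r$. Hence $\eta\leq r$.

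The vector $D$ is in one-to-one correspondence with the differences $S_i-S_1$, and $S_1=D_1+\xi/k$. Therefore
\[
R^{(m)}(\cL)=h(S)-h(S_1|D)=h(S)-h(\xi|D)+d\log k\leq\Big(d-\frac{d-\eta}2\Big)\log k .
\]

For sharpness, rotate so that the range of $\Sigma^{-1/2}A$ is spanned by the first $r$ axes. Let the first $r$ coordinates of $\tilde V$ be independent exponentials of scale $\tau\to\infty$. Each of the other $d-r$ coordinates contributes $\frac12\log k$ to the risk. The minimum of $k$ standard exponentials, given their differences, is exponential with rate $k$ and has entropy $1-\log k$. By scale invariance and Lemma \ref{leminfo}(c), each of the first $r$ coordinates thus contributes $\log k$ in the limit. \qed

\medskip
The value of the supremum can also be derived from the higher-order form of (\ref{RS}). The replacement of $r$ by $\eta$ comes from the additional term in Theorem \ref{thmfisher}.

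\subsection{Unrestricted mixing distributions}

Without a shape restriction there is no threshold, and the excess risk is unbounded.

\begin{theorem}
Let $r=c=1$, with $a,\Sigma_X,\Sigma_Y$ fixed. As $v\to\infty$,
\[
\sup\{\delta(\cL):\Var(V)\leq v\}=\frac14\log v+O(1).
\]
\end{theorem}
\noindent{\bf Proof.} Let $W=V-V'+P_+^{-1/2}Z$, and write $I(\cdot\,;\cdot)$ for mutual information. Since $V$ and $V'$ are independent,
\[
\I_{V-V'}(P_+)=I(V,V';W)\leq I(V;W|V')+I(V';W|V)=2\I_V(P_+)\leq2\I_V(P_Y).
\]
The normal law maximizes entropy for a given variance, so
\[
\delta(\cL)\leq\tfrac12\I_{V-V'}(P_+)\leq\tfrac14\log(1+2P_+v).
\]

For the lower bound, let $v$ be large and choose a prime $n$ between $v^{1/4}/2$ and $v^{1/4}$. Erd\H{o}s and Tur\'an \cite{et} constructed a set of $n$ integers in $[0,2n^2]$ whose nonzero differences are all distinct. Let $V$ be uniform on this set. Then $\Var(V)\leq n^4\leq v$ and $\I_V(P_Y)\leq\log n$, while $V-V'$ has discrete entropy $(2-1/n)\log n$.

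Since $V-V'=\lfloor W\rfloor-\lfloor P_+^{-1/2}Z\rfloor$, its conditional entropy given $W$ is at most the discrete entropy $C$ of $\lfloor P_+^{-1/2}Z\rfloor$. This constant is finite and free of $v$. Thus $\delta(\cL)\geq(1-1/n)\log n-C=\frac14\log v+O(1)$. \qed

\section{Illustrations}

In this section $r=c=1$, $\Sigma_X=\sigma_X^2I_d$, $\Sigma_Y=\sigma_Y^2I_d$ and $\kappa=\sigma_X^2/\sigma_Y^2$.

\begin{example} (Gamma mixing)
Let $V$ be Gamma distributed with shape $\alpha$, and take $\kappa=3$. Then $\delta<0$ for all $a\neq0$ if and only if $\alpha\geq1$. Within this family, log-concavity is thus exactly the condition needed in Corollary \ref{cormain}(c).

Only the case $\alpha<1$ requires an argument. The hazard rate $z$ of $V$ is then strictly decreasing, and $h(V)=1-\E\log z(V)$. Let $V_{(1)}<V_{(2)}$ be the ordered values of $V,V'$. Given $V_{(1)}$, the variable $V_{(2)}$ has hazard rate $z$ on $(V_{(1)},\infty)$. Hence
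\[
h(V-V')-\log2=h(V_{(2)}-V_{(1)})\geq h(V_{(2)}|V_{(1)})=1-\E\log z(V_{(2)})>h(V).
\]
By (\ref{limit}) with $\omega_1=1/4$, we have $\delta>0$ for large $\|a\|$.
\end{example}

\begin{example} (Skew-normal models and the gain from shrinkage)
For $\kappa=1/2$, $\sigma_X^2=1$ and $a=(1,\dots,1)^\top$, the skew-normal risks reported in \cite{bm} correspond to $\delta\approx0.082$, $0.100$ and $0.116$ for $d=5,7,9$. By Theorem \ref{thmmain}, $0\leq\delta<\frac12\log\frac83\approx0.490$ for every $d$, every $a$ and every log-concave mixing distribution.

We also obtain a sharp guarantee for the relative gain from shrinkage. For $d\geq4$, let $\hat q_{\pi_H}$ be the Bayes predictive density for the prior $\|H_2\theta\|^{3-d}$, where the rows of $H_2$ form an orthonormal basis of $a^\perp$. It is shown in \cite[Sections 4.2 and 5]{bm} that
\[
\frac{\hat q_{\pi_H}(Y;X)}{\hat q_U(Y;X)}=\frac{m_{\pi_0}(H_2W,\sigma_W^2)}{m_{\pi_0}(H_2X,\sigma_X^2)},
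\qquad W=\frac{X+\kappa Y}{1+\kappa},\qquad\sigma_W^2=\frac{\sigma_X^2}{1+\kappa},
\]
where $m_{\pi_0}(z,\sigma^2)=\sigma^{3-d}\,\E\|z/\sigma+Z\|^{3-d}$. If $\theta$ is a multiple of $a$, then $H_2W/\sigma_W$ and $H_2X/\sigma_X$ are both standard normal. The reduction in risk is then $\frac{d-3}2\log(1+\kappa)$. By Corollary \ref{cormain}, at such $\theta$ the ratio of the risk of $\hat q_{\pi_H}$ to that of $\hat q_U$ has supremum
\[
\frac{2\log(1+\kappa)+\log\max\{4,1+\kappa\}}{(d-1)\log(1+\kappa)+\log\max\{4,1+\kappa\}}
\]
over log-concave mixing distributions. For $\kappa=1/2$ and $d=5,7,9$, this is about $0.730$, $0.575$ and $0.475$. For $\kappa\geq3$ it equals $3/d$, the value for the normal model.
\end{example}

\section*{Concluding remarks}

We have found the exact extremes of the minimax prediction risk for mean mixtures of normal distributions with a common log-concave mixing law. They are determined by degenerate, exponential and normal mixing. The threshold $\sigma_X^2=3\sigma_Y^2$ comes from the inequality $\I_{V-V'}(P)\leq\I_V(4P)$, which holds in every dimension and at every noise level.

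Two questions are left open. One is whether the one-step minimax risk from a sample of size $n$ is at most $\frac{d+r}2\log(1+1/n)$ for each $n$. Section 4.2 proves this bound only after summation over $n=1,\dots,m$. The other is whether (\ref{newRS}) holds for every symmetric log-concave noise $N$. Both steps of our proof use normality.

\section*{Appendix}

The following lemma is a form of a standard transport inequality for entropy; see \cite{cordero}, and \cite{rioul} for the use of triangular maps in entropy inequalities. We include a proof under the hypotheses needed above.

\begin{lemma}\label{lemknothe}
Let $g$ and $p$ be positive continuous densities on $\R^r$, with finite entropies, and bounded by $Ce^{-\varepsilon\|x\|}$. Suppose that $g$ is continuously differentiable and $\int\|\nabla g\|^2/g<\infty$. Then the Knothe--Rosenblatt map $\Psi$, which transports $g$ to $p$, satisfies
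\[
h(p)-h(g)\leq-\int\Psi(x)^\top\nabla g(x)\,dx-r .
\]
\end{lemma}
\noindent{\bf Proof.} Let $F_i^g$ and $F_i^p$ be the conditional distribution functions of the $i$th coordinate given the preceding ones. By dominated convergence, all marginal densities of $g$ and $p$ are continuous, and they are positive. So each conditional distribution function is a continuously differentiable bijection from $\R$ to $(0,1)$ with positive derivative. The components $\Psi_i=\Psi_i(x_1,\dots,x_i)$ are defined recursively by
\[
F_i^p(\Psi_i\,|\,\Psi_1,\dots,\Psi_{i-1})=F_i^g(x_i\,|\,x_1,\dots,x_{i-1}).
\]
Then $\Psi$ transports $g$ to $p$, and $\Psi_i$ is continuously differentiable in $x_i$ with $\partial_i\Psi_i>0$. Differentiating the $i$th equation in $x_i$ and multiplying over $i$ gives $g=(p\circ\Psi)\prod_i\partial_i\Psi_i$. Since $\log u\leq u-1$,
\[
h(p)-h(g)=\int g\log\frac{g}{p\circ\Psi}\leq\sum_{i=1}^r\int g\,\partial_i\Psi_i-r .
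\]
Now $\int\Psi_i^2g=\int y_i^2p(y)\,dy<\infty$. By the Cauchy--Schwarz inequality, $\Psi_ig$ and $\Psi_i\partial_ig$ are integrable on $\R^r$, and hence on almost every line parallel to the $i$th axis. On such a line, $\Psi_ig$ tends to zero along some sequences going to $+\infty$ and to $-\infty$. Integrate by parts between these points, and use monotone convergence for the term $g\,\partial_i\Psi_i\geq0$. Integrating over the other coordinates gives $\int g\,\partial_i\Psi_i=-\int\Psi_i\,\partial_ig$, which completes the proof. \qed

\begin{thebibliography}{99}
\small
\bibitem{abdi} Abdi, M., Madadi, M., Balakrishnan, N. and Jamalizadeh, A. (2021). Family of mean-mixtures of multivariate normal distributions: properties, inference and assessment of multivariate skewness. {\it J. Multivariate Anal.} 181, 104679.
\bibitem{adv} Azzalini, A. and Dalla Valle, A. (1996). The multivariate skew-normal distribution. {\it Biometrika} 83, 715--726.
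\bibitem{bnt} Ball, K., Nayar, P. and Tkocz, T. (2016). A reverse entropy power inequality for log-concave random vectors. {\it Studia Math.} 235, 17--30.
\bibitem{bm} Bhagwat, P. and Marchand, \'E. (2022). Bayesian inference and prediction for mean-mixtures of normal distributions. arXiv:2202.00629.
\bibitem{bobmad} Bobkov, S. G. and Madiman, M. (2013). On the problem of reversibility of the entropy power inequality. In {\it Limit Theorems in Probability, Statistics and Number Theory}, 61--74. Springer.
\bibitem{borell} Borell, C. (1974). Convex measures on locally convex spaces. {\it Ark. Mat.} 12, 239--252.
\bibitem{cordero} Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. {\it Arch. Ration. Mech. Anal.} 161, 257--269.
\bibitem{cz} Cover, T. M. and Zhang, Z. (1994). On the maximum entropy of the sum of two dependent random variables. {\it IEEE Trans. Inform. Theory} 40, 1244--1246.
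\bibitem{dct} Dembo, A., Cover, T. M. and Thomas, J. A. (1991). Information theoretic inequalities. {\it IEEE Trans. Inform. Theory} 37, 1501--1518.
\bibitem{et} Erd\H{o}s, P. and Tur\'an, P. (1941). On a problem of Sidon in additive number theory, and on some related problems. {\it J. London Math. Soc.} 16, 212--215.
\bibitem{glx} George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback--Leibler loss. {\it Ann. Statist.} 34, 78--91.
\bibitem{gsv} Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. {\it IEEE Trans. Inform. Theory} 51, 1261--1282.
\bibitem{komaki} Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. {\it Biometrika} 88, 859--864.
\bibitem{lb} Liang, F. and Barron, A. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. {\it IEEE Trans. Inform. Theory} 50, 2708--2726.
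\bibitem{mk} Madiman, M. and Kontoyiannis, I. (2018). Entropy bounds on abelian groups and the Ruzsa divergence. {\it IEEE Trans. Inform. Theory} 64, 77--92.
\bibitem{mt} Melbourne, J. and Tkocz, T. (2020). Reversals of R\'enyi entropy inequalities under log-concavity. arXiv:2005.10930.
\bibitem{nesterov} Nesterov, Y. (2004). {\it Introductory Lectures on Convex Optimization}. Kluwer.
\bibitem{prekopa} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)} 34, 335--343.
\bibitem{rioul} Rioul, O. (2017). Yet another proof of the entropy power inequality. {\it IEEE Trans. Inform. Theory} 63, 3595--3599.
\bibitem{villani} Villani, C. (2000). A short proof of the ``concavity of entropy power''. {\it IEEE Trans. Inform. Theory} 46, 1695--1696.
\bibitem{gers} {\it Generalized entropic Rogers--Shephard inequalities}. Preprint, arXiv:2612.43022.
\bibitem{renyi} {\it R\'enyi entropy increments of weighted log-concave sums and differences}. Preprint, arXiv:2612.29233.
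\bibitem{line} {\it Sharp reverse entropy power inequalities and linear stability on the line}. Preprint, arXiv:2612.48466.
\end{thebibliography}

\end{document}
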